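# Meta-Learning Bandit Dynamic Programming Takes Quasi-Polynomially Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online-within-online meta-learning with adversarial bandit feedback when the actions are solutions of a dynamic program, such as paths in a graph. Each task may be too short to observe most of the program. Suppose the program has $d$ rules, a solution uses at most $H$ of them, and only $s$ unknown solutions are ever optimal. We show that the number of tasks needed to remove the polynomial dependence on $d$ from the task-averaged regret is $d^{\Theta(\log H)}$. Our meta-learner needs no gap assumption and no knowledge of $s$, and its average $m$-round regret against the *true* optima is asymptotically at most $\mathrm{poly}(H)\,s^{0.51}\sqrt m\log(dm)$. The matching lower bound is information-theoretic and rules out even regret $\mathrm{poly}(s,H,\log d)\,m^{0.99}$. When each optimum is separated by a known gap, polynomially many tasks suffice. The gap assumption of earlier work can therefore be removed, but only at a quasi-polynomial price.

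## 1 Introduction

Meta-learning uses earlier tasks to solve a new one with less data than learning from scratch would require. Khodak, Osadchiy, et al. [1] gave guarantees of this kind under adversarial bandit feedback, including for the bandit shortest-path problem. Their bound for that problem measures the similarity of *estimated* optima and is proportional to the number of edges. For multi-armed bandits they pass to the true optima by assuming a gap, together with tasks long enough to identify the best arm. They ask whether the gap can be dropped, and whether the true optima can be used at all in bandit linear optimization.

We take up these questions in the few-shot regime. Imagine a huge network in which only a handful of routes are ever best, and where a single task lets us try a tiny fraction of the edges. No task can then be solved from scratch, so there are no reliable optima to average. We want (a) the regret of a learner who is told the good routes, up to factors polynomial in their number and length, and (b) to reach it after as few tasks as possible.

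### 1.1 Main contributions

We work with general dynamic programs having $d$ rules and solutions of size at most $H$. For shortest paths, $d$ counts edges and $H$ bounds the path length. The table assumes $s$ optimal solutions. It omits logarithmic factors, and $\mathrm{poly}(m)$ factors in the last column.

| | Task-averaged regret | Number of tasks |
|---|---|---|
| Each task on its own [2] | $\sqrt{dHm}$ | any |
| Tuned mirror descent on paths [1] | $d\hat V\sqrt m$, with $\hat V$ from estimated optima | $\mathrm{poly}(d)$ |
| One arm per solution [3] | $\mathrm{poly}(s)\sqrt m$ | $d^{O(H)}$ |
| **Theorem 3.1** | $\mathrm{poly}(H)\,s^{0.51}\sqrt m$ | $d^{O(\log H)}$ |
| **Corollary 4.1** (lower bound) | $\mathrm{poly}(s,H)\,m^{0.99}$ | $d^{\Omega(\log H)}$ required |
| **Theorem 3.2** (gap $\Delta$) | $\mathrm{poly}(s,H)\sqrt m/\Delta$ | $d^2$ |

Our meta-learner maintains a prior, samples a small sub-program from it, and runs a bandit algorithm there. The main structural result (Theorem 2.1) shows that any solution beating the sample contains a chain of $O(\log H)$ decisions that outperform random rivals unusually often. One short task suffices to test a chain, and there are only $d^{O(\log H)}$ chains.

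For the lower bound we build a program on which searching within a task is hard. We then plant optimal solutions that cannot be detected without guessing $\Omega(\log H)$ of their parts in the same task.

### 1.2 Related work

The closest works are [1] and Azizi et al. [3]. The latter compete with the best $s$ arms without a gap, at an overhead polynomial in the number of arms, which here can be $d^{\Omega(H)}$. Other work studies recurring arms in switching bandits [4], shared subspaces in stochastic linear bandits [5], and transfer in adversarial linear contextual bandits [6]. Alabi et al. [7] learn to prune repeated shortest-path computations, but occasionally solve an instance in full. Single-task results include [8, 9] under full information and [2, 10] under bandit feedback. To our knowledge, no earlier work achieves (a) without a number of tasks exponential in $H$, or shows that polynomially many are insufficient.

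We borrow several ideas. Optimizing an observable upper bound on regret follows [11, 1]. The depth reduction is that of Savitch [12] and Valiant et al. [13], and a similar recursion underlies quasi-polynomial approximation algorithms [14]. Our budget schedule resembles universal restarts [15]. Sampling candidates and promoting those that beat the sample goes back to Clarkson [16] and is related to Winnow [17]. The lower bound uses the usual construction of $k$-wise independent variables [18], and parity constraints on expanders as in proof complexity [19].

## 2 Learning the priors of bandit algorithms

A **dynamic program** has finitely many nodes, a root $u_0$, and $d$ **rules** $u\to(v_1,\dots,v_a)$ with $a\in\{0,1,2\}$ and no cycles (c.f. [9]). A **derivation** from $u$ is a rule out of $u$ together with a derivation from each of its successors. Let $\mathcal X_u\subset\mathbb N^d$ contain the vectors counting the rules used by derivations from $u$. The action set is $\mathcal X=\mathcal X_{u_0}$, whose elements we call **solutions**.

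We assume that every node and rule occurs in some derivation from the root, and that each such derivation uses at most $H$ rules. Paths in a directed acyclic graph are the case $a\le1$. Throughout, $d,H,m\ge2$.

On round $i\in[m]$ of task $t\in[T]$ we play $x_{t,i}\in\mathcal X$ and observe only $\langle\ell_{t,i},x_{t,i}\rangle$. Every solution has loss in $[0,1]$. As in [1], the adversary fixes the losses of a task when it begins, and may use the history of earlier tasks to do so. Writing $L_t(x)=\frac1m\sum_i\langle\ell_{t,i},x\rangle$, we study
$$
\mathrm{Reg}_s=\frac1T\,\mathbb E\Big[\sum_{t,i}\langle\ell_{t,i},x_{t,i}\rangle-m\min_{S\subset\mathcal X,\,|S|\le s}\ \sum_t\min_{x\in S}L_t(x)\Big].
$$
If some $s$ solutions contain an optimum of every task, this is the **task-averaged regret** against the true optima. All proofs are in the Appendix.

### 2.1 Sampled sub-programs as base-learners

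Let $\Lambda=\log(2m^2(d+1)^H)$, and suppose $Y\subset\mathcal X$ spans at most $B$ dimensions. We can spend a task on $Y$ in two ways:

- **Play** $Y$. Exponential weights with Kiefer–Wolfowitz exploration has expected regret at most $2\sqrt{3Bm\Lambda}$ against the best element of $Y$ [20, Thm. 27.1].
- **Probe** $Y$. If $B\Lambda\le m$, we obtain estimates satisfying $|\hat L-L_t|<3\sqrt{B\Lambda/m}$ on all of $Y$ with probability at least $1-m^{-2}$ (Lemma A.1). On this event we call the probe *accurate*.

To choose $Y$, we first make the program shallow. A **formula** is a tree of alternating *gates* and *options*. A gate $\nu$ of height $j\ge1$ has a nonempty list of options $z$, each carrying a vector $c_z$. If $j>1$, each option has five child gates of height $j-1$. If $j=1$, it has no children and is called a *leaf*.

A **selection** at $\nu$ consists of one option of $\nu$ and a selection at each child of that option. Its vector is the sum of the $c_z$ it uses, and $L_t(P)$ denotes the loss of the vector of $P$.

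**Lemma 2.1.** *There is a formula of height $J=\lceil\log_2(H+1)\rceil$, with at most $3d^2$ options per gate, such that the vectors of the selections at its top gate form exactly $\mathcal X$.*

Let $\mathcal P$ be the set of selections at the top gate. For each gate $\nu$, fix a *completion* $y_\nu$ such that adding it to the vector of any selection at $\nu$ gives a solution. It is obtained by choosing the ancestors of $\nu$ and making the remaining choices outside $\nu$ arbitrarily.

A **prior** $w$ assigns each gate a distribution $w_\nu$ on its options. Sampling from the top down makes it a distribution on $\mathcal P$. Given a **budget** $k\ge0$, define random sets of vectors recursively, with fresh randomness in every call:

- $\mathrm{Sample}(z,k)=c_z+\sum_{\nu\text{ child of }z}\mathrm{Sample}(\nu,k)$, a Minkowski sum.
- $\mathrm{Sample}(\nu,k)$ draws, for each $i=0,\dots,k$, a batch of $8\cdot2^i$ independent options $z\sim w_\nu$. It returns the union of the sets $\mathrm{Sample}(z,k-i)$.

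Thus we try many options cheaply and a few thoroughly. Let $R=\lceil\log_2m\rceil$. The **pool** $A_k$ is the union, over $k'\le k$, of $R$ independent samples of budget $k'$ at the top gate. Pools are nested: $A_k\subset A_{k+1}$. Our base-learner plays a pool.

### 2.2 A meta-algorithm for testing chains of decisions

Fix a guess $s$ for the number of good solutions, and set
$$
M_k=\binom{k+J+1}{J},\qquad B_k=50^JR\,2^kM_k,\qquad q_k=20^Js\,2^{-k}M_k,
$$
$$
\delta_k=12\sqrt{B_k\Lambda/m},\qquad \varepsilon_k=\min\{1,5^J\delta_k\}.
$$
Here $B_k$ bounds the dimension of everything we sample at budget $k$ (Lemma A.3), and $\delta_k$ is the resulting precision. Let $k_0$ be the least $k\ge10J$ with $q_k\le1$. Let $k_1$ be the least $k\ge k_0$ with $\varepsilon_k=1$.

A **test** consists of a budget $k\in[k_0,k_1)$, a leaf $\lambda$, and integers $0=b_0\le b_1\le\dots\le b_J=k+1$. Let $z_J,\dots,z_1=\lambda$ be the chain of options leading to $\lambda$, at gates $\nu_J,\dots,\nu_1$. Running the test takes one task:

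1. For each $j$, set up a *contest*. Draw $\mathrm{Sample}(z_j,b_{j-1})$. Also draw $2^{b_j-b_{j-1}}-1$ independent *rivals* $z'\sim w_{\nu_j}$, and $\mathrm{Sample}(z',b_{j-1})$ for each. Translate these sets by $y_{\nu_j}$.
2. Independently draw pools $A_k\subset A_{k+1}$. Probe the union of all sets drawn.
3. The test *passes* if, in every contest, the minimum of $\hat L$ on the set of $z_j$ is more than $\delta_k/2$ below that of every rival. Its **reward** is
$$
\mathbf 1\{\text{pass}\}\cdot\min\Big\{2,\ \min_{A_k}\hat L-\min_{A_{k+1}}\hat L+2\varepsilon_{k+1}\Big\}.
$$

We keep a score $\theta(\lambda)$ at each leaf and use the distribution $w(P)\propto\exp\sum_{\lambda\in P}\theta(\lambda)$. This is a prior, by weight pushing [8, 9]. Indeed, put $Z(\lambda)=e^{\theta(\lambda)}$, sum $Z$ over the options of a gate, multiply it over the children of an option, and take $w_\nu(z)=Z(z)/Z(\nu)$.

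> **Algorithm 1.** Keep one copy of the scores, initially zero, for each $s\in\{1,2,4,\dots,2^R\}$. On each task, let Exp3 choose a copy, and then do one of the following.
>
> - **With probability $1/\sqrt m$, test.** Pick a uniformly random copy and run a uniformly random one of its tests, playing arbitrarily if it has none. Add half the reward to that copy's $\theta(\lambda)$. Give Exp3 loss $0$.
> - **Otherwise, play.** In the copy chosen by Exp3, draw $\kappa\in[k_0,k_1]$ with $\Pr(\kappa>k)=q_k$ for $k_0\le k<k_1$. Play a fresh pool $A_\kappa$. Give Exp3 the average loss incurred.

Fix a copy and condition on the past and on the losses of task $t$. Let $W_{t,k}=\mathbb E\min_{A_k}L_t$. Let $\Psi_t(P)$ be the sum of the expected rewards of all tests whose leaf lies in $P$.

**Theorem 2.1.** *For every task, every prior $w$, and every $P\in\mathcal P$,*
$$
W_{t,k_0}-L_t(P)\le\tfrac1m+\varepsilon_{k_0}+2\cdot4^J\,\Psi_t(P).\tag{1}
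$$
*Moreover,*
$$
\mathbb E_{P\sim w}\Psi_t(P)\le\frac1{10\cdot4^Js}\sum_{k=k_0}^{k_1-1}q_k\big(W_{t,k}-W_{t,k+1}+4\varepsilon_{k+1}\big).\tag{2}
$$

Inequality (1) bounds the excess loss of the pool over *every* solution by a quantity we can estimate without finding an optimum. Over many tasks, multiplicative weights brings $\Psi_t(P)$ down to a constant times its prior mean. By (2), that mean is paid for by the improvement we get from occasionally playing a larger pool.

## 3 Upper bounds

### 3.1 Adapting to the true optima without a gap

**Theorem 3.1.** *For every dynamic program and every $s\ge1$, Algorithm 1 satisfies*
$$
\mathrm{Reg}_s\le H^{O(1)}\Big(1+\frac{\log s}J\Big)^J\sqrt{sm}\,\log(dm)+O\Big(\frac{m\log m}{\sqrt T}\Big)+\frac{d^{O(\log H)}m^4}T .
$$

For constant $H$ the first term is $\tilde O(\sqrt{sm})$, the minimax rate of an $s$-armed bandit whose arms are known in advance. In general, $(1+\frac{\log s}J)^J\le\gamma^{-J}s^\gamma$ for every $\gamma\in(0,1]$. Since the comparator set is arbitrary, we also tolerate outlier tasks.

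**Corollary 3.1.** *Consider bandit shortest paths in a directed acyclic graph with edge set $E$ and paths of at most $H$ edges. Suppose all but an $\epsilon$-fraction of tasks have an optimum among $s$ paths. There is an absolute constant $C$ such that, for $T\ge m^4|E|^{C\log H}$ and every $\gamma\in(0,1]$, the task-averaged regret of Algorithm 1 is at most*
$$
H^{O(\log(2/\gamma))}\,s^{\frac12+\gamma}\sqrt m\,\log(|E|m)+\epsilon m.
$$

The corresponding bound in [1, Cor. 4.2] has a leading factor of $|E|$. Ours is already meaningful for $m=\mathrm{poly}(s,H,\log|E|)$, when a task may visit almost none of the graph.

### 3.2 A gap makes polynomially many tasks sufficient

The following is the analogue of [1, Assumption 3.1].

**Assumption 3.1.** For some $\Delta\in(0,1]$, each task has an optimum $\mathring x_t$ with $L_t(x)\ge L_t(\mathring x_t)+\Delta$ for all $x\in\mathcal X\setminus\{\mathring x_t\}$.

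**Theorem 3.2.** *Suppose Assumption 3.1 holds and the optima use at most $r$ distinct rules in total. A meta-learner that knows $r$ and $\Delta$ can ensure task-averaged regret*
$$
O\Big(\frac{r^2H^{5/2}\sqrt m\,\log(dm)}\Delta+\frac{r^2Hd^2m^{3/2}\log d}T\Big).
$$

With $s$ distinct optima we can take $r=sH$. The gap ensures that whenever a sub-problem's candidates include the relevant part of the true optimum, that part wins. Each node can then learn its own winners, without conditioning on a chain of ancestors. Tasks may again be much shorter than $d$.

## 4 Lower bounds

Without the gap, the exponent $\log H$ cannot be improved.

**Theorem 4.1.** *Let $h\ge4$ and $1\le k\le h$ be integers, let $H=2\cdot8^h$, and let $n\ge H$ be a power of two. There is a dynamic program with $d\le n^{43h}$ rules and solutions of size $H$ with the following property. For every $m\le n^{h/2}$, every $T\le n^{hk}$, and every learner, there is a sequence of tasks such that*

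- *each task has a unique optimum, and at most $s=n^{3k}$ distinct optima occur;*
- *the expected task-averaged regret is at least $m/(9H)$.*

The sequence is fixed before play begins, and the learner has unlimited computation. Together with Theorem 3.1, this determines the number of tasks up to the constant in the exponent.

**Corollary 4.1.** *Fix $\epsilon\in(0,\frac12]$ and any sufficiently large constant $C$. Consider the goal of task-averaged regret at most $(sH\log(dm))^Cm^{1-\epsilon}$ on all sequences with at most $s$ distinct optima.*

1. *On every program, the goal is met for all $T\ge m^4d^{O(\log H)}$.*
2. *There are constants $c,C'>0$ such that, for all large $H$ and all $d\ge H^{C'\log H}$, some program with at most $d$ rules and solution size at most $H$, and some $s,m\le d$, make the goal impossible for every $T\le d^{c\log H}$.*

The construction also applies to meta-reinforcement learning. Read nodes as states, rules as actions, and two successors as a fair coin toss. We obtain a tabular MDP with *known, shared* dynamics, horizon $3h+2$, and $s$ policies containing an optimum of every task. It requires $d^{\Omega(h)}$ short tasks to meet the same goal (see the end of Appendix D.3).

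## 5 Conclusion and limitations

Meta-learning bandit dynamic programming from short tasks can adapt to the true optima. It takes $d^{\Theta(\log H)}$ tasks in general and $\mathrm{poly}(d)$ tasks under a gap.

Our upper bounds cover shortest paths, but the lower bound uses rules with two successors. Whether paths admit a gap-free guarantee with polynomially many tasks remains open. The lower bound is proved for $\log H=O(\sqrt{\log d})$. The polynomial in $H$ in Theorem 3.1 has large degree, and we make no claim about running time. Extending the upper bound to all polytopes with few facets is a further open direction.

## A Structural results

### A.1 Two standard tools

**Lemma A.1.** *The probe described in Section 2.1 exists.*

*Proof.* By the Kiefer–Wolfowitz theorem [20, Thm. 21.1], some distribution on $Y$ has a second-moment matrix $\Sigma$ with range $\mathrm{span}(Y)$ and $y^\top\Sigma^+y\le B$ for all $y\in Y$. Play independent draws $x_1,\dots,x_m$ from it. Let $\hat L(y)$ be the average of the variables $y^\top\Sigma^+x_i\langle\ell_{t,i},x_i\rangle$.

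These variables are independent and have means $\langle\ell_{t,i},y\rangle$. Their absolute values and second moments are at most $B$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$,
$$
|\hat L(y)-L_t(y)|\le\sqrt{2B\Lambda/m}+\tfrac43B\Lambda/m<3\sqrt{B\Lambda/m}.
$$
Take a union bound over $|Y|\le(d+1)^H$ vectors. ∎

**Lemma A.2.** *Let $\mathcal I$ be finite, and let $\hat g_t\in[0,1]^{\mathcal I}$ have conditional mean $\bar g_t$ given the past and the losses of task $t$. If $w_t\propto\exp(\sum_{\tau<t}\hat g_\tau)$, then*
$$
\mathbb E\max_{a\in\mathcal I}\sum_t\bar g_t(a)\le e\,\mathbb E\sum_t\langle w_t,\bar g_t\rangle+4\log|\mathcal I|.
$$

*Proof.* Since $e^x\le1+(e-1)x$ on $[0,1]$, tracking the total weight gives
$$
\max_a\sum_t\hat g_t(a)\le\log|\mathcal I|+(e-1)\sum_t\langle w_t,\hat g_t\rangle.
$$
Put $c=1-1/e$ and $X_a=\sum_t(c\bar g_t(a)-\hat g_t(a))$. Since $e^{-x}\le1-cx$ on $[0,1]$, we have $\mathbb Ee^{X_a}\le1$. Jensen's inequality gives $\mathbb E\max_aX_a\le\log|\mathcal I|$. Add the two bounds in expectation and divide by $c$. ∎

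### A.2 Balancing the program

*Proof of Lemma 2.1.* A *piece of type $u$* is a derivation from $u$. A *piece of type $(u,v)$* is a derivation from $u$ with one occurrence of $v$ left unexpanded. It may be empty if $u=v$. Call a piece *$j$-small* if it has fewer than $2^j$ rules.

Take a $j$-small piece of type $u$, with $j\ge1$. Remove a lowest rule whose subtree has at least $2^{j-1}$ rules, or the top rule if there is none. This leaves at most three pieces, all $(j-1)$-small.

For a nonempty $j$-small piece of type $(u,v)$, make the same choice among the rules on the path to $v$. The pieces above and below the removed rule along this path are $(j-1)$-small. If the rule has a second successor, the derivation from it is $j$-small, and we split it as before. In total we remove at most two rules and leave at most five $(j-1)$-small pieces.

Create a gate of height $j$ for each type. An option specifies the removed rules and, where relevant, which successor leads to $v$. Its vector counts the removed rules, and its children are the gates of height $j-1$ for the resulting types. Type $(u,u)$ also has an option for the empty piece. There are at most $2d^2+1\le3d^2$ options.

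At height $0$, only the types $(u,u)$ are feasible, and they contribute the zero vector. Working upwards, delete options with an infeasible child, and call a gate infeasible if no option remains. Drop the height-$0$ gates and unfold into a tree. Pad to five children using dummy gates with a single zero option.

By induction, every selection at a gate gives a piece of that gate's type, and every $j$-small piece arises in this way. Since $H<2^J$, the gate of type $u_0$ and height $J$ represents exactly $\mathcal X$. ∎

### A.3 The size of a sample

**Lemma A.3.** *The pool $A_k$ spans at most $B_k$ dimensions, and so does the set probed by any test of budget $k$.*

*Proof.* A sample lies in the span of the vectors $c_z$ of the options drawn. Let $S_j(k)$ be the number of draws made by a call at a gate of height $j$. Then $S_0=0$ and
$$
S_j(k)=\sum_{i=0}^k8\cdot2^i\big(1+5S_{j-1}(k-i)\big).
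$$
Induction, using $\sum_{a\le k}\binom{a+j-1}{j-1}=\binom{k+j}j$, gives $1+5S_j(k)\le50^j2^k\binom{k+j}j$. Hence $A_{k+1}$ uses at most $\frac R5\,50^J2^{k+2}M_k=\frac45B_k$ draws.

Contest $j$ involves at most $50^{j-1}2^{k+1}M_k$ options and one completion. Summing over $j$ gives at most $\frac4{49}B_k$ further dimensions. ∎

### A.4 Main structural result

*Proof of Theorem 2.1.* We drop the index $t$ and write $g_k=W_k-W_{k+1}\ge0$. Let $V_\nu(a)$ and $V_z(a)$ be the minima of $L$ over $\mathrm{Sample}(\nu,a)$ and $\mathrm{Sample}(z,a)$.

Fix $k\in[k_0,k_1)$. Then $\varepsilon_k=5^J\delta_k<1$, so $B_k\Lambda\le m$ and $2^k\le m$. An accurate probe has error below $\delta_k/4$, with three consequences:

- If every $z_j$ truly beats its rivals by at least $\delta_k$, the test passes.
- If the test passes, every $z_j$ truly beats its rivals strictly.
- A passing test has reward in $[G+\varepsilon_{k+1},\,G+3\varepsilon_{k+1}]$, where $G=\min_{A_k}L-\min_{A_{k+1}}L\in[0,1]$.

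The variable $G$ has mean $g_k$ and is independent of the sets drawn for the contests.

**Proof of (2).** Fix the sequence $b$. For an option $z$ at a gate $\nu$ of height $j$, let $p(z)$ be the probability that $z$ truly beats its rivals strictly. When $z\sim w_\nu$, all entrants are identically distributed and independent. Therefore
$$
\sum_zw_\nu(z)p(z)\le2^{-(b_j-b_{j-1})}.
$$
The expected reward of the test is at most $(g_k+3\varepsilon_{k+1})\prod_jp(z_j)+2m^{-2}$, and $\Pr_{P\sim w}(\lambda\in P)=\prod_jw_{\nu_j}(z_j)$.

Sum over leaves from the bottom up, gaining a factor of five at each height above $1$. The contribution of $(k,b)$ to $\mathbb E_{P\sim w}\Psi(P)$ is at most
$$
5^{J-1}\big[2^{-k-1}(g_k+3\varepsilon_{k+1})+2m^{-2}\big]\le5^{J-1}2^{-k-1}(g_k+4\varepsilon_{k+1}),
$$
where we used $2^k\le m$ and $\varepsilon_{k+1}\ge\delta_k\ge12/\sqrt m$. There are $\binom{k+J}{J-1}\le M_k$ sequences $b$. Since $5^{J-1}2^{-k-1}M_k=q_k/(10\cdot4^Js)$, this proves (2).

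**A missed selection contains a good test.** Put $\eta_j=\delta_k(5^j-1)/4$, so that $\eta_j=5\eta_{j-1}+\delta_k$. Call a selection $Q$ at a gate $\nu$ of height $j$ *$a$-missed* if
$$
\Pr\big(V_\nu(a)\le L(Q)+\eta_j\big)<0.9.
$$
We claim that if $P\in\mathcal P$ is $k$-missed, then some test of budget $k$ with leaf in $P$ has expected reward at least
$$
\tfrac12\,4^{-J}(g_k+\varepsilon_{k+1}).\tag{3}
$$

We descend through $P$, starting from $Q_J=P$ and $b_J=k+1$. The invariant is that either $b_j=0$ or $Q_j$ is $(b_j-1)$-missed. Let $z_j$ be the top option of $Q_j$.

Let $b_{j-1}$ be the least $a\in\{0,\dots,b_j-1\}$ such that no child selection of $Q_j$ is $a$-missed. If there is no such $a$, put $b_{j-1}=b_j$. When $b_{j-1}\ge1$, some child selection is $(b_{j-1}-1)$-missed, and we take it as $Q_{j-1}$. Otherwise we take any child. A leaf has no children, so the descent ends with $b_0=0$.

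If $b_{j-1}=b_j$, contest $j$ has no rivals. Otherwise put $a=b_{j-1}$. No child is $a$-missed, so a union bound over at most five children gives
$$
\Pr\big(V_{z_j}(a)\le L(Q_j)+5\eta_{j-1}\big)\ge\tfrac12.
$$
Let $p$ be the probability that a rival $z'$ has $V_{z'}(a)>L(Q_j)+\eta_j$. The call $\mathrm{Sample}(\nu_j,b_j-1)$ contains $4\cdot2^{b_j-a}$ independent sets distributed like a rival's. As $Q_j$ is $(b_j-1)$-missed, we have $p^{4\cdot2^{b_j-a}}>0.1$, and so $p^{2^{b_j-a}}>\frac12$.

Thus $z_j$ beats all rivals by at least $\delta_k$ with probability at least $\frac14$. The contests are independent, and given all draws the probe is accurate with probability at least $\frac12$. This proves (3).

**Proof of (1).** Let $k^*$ be the least $k\in[k_0,k_1)$ for which $P$ is not $k$-missed, using the slack $\delta_k$ for each $k$. If there is none, let $k^*=k_1$. Then
$$
W_{k^*}\le L(P)+\varepsilon_{k^*}+\tfrac1m.
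$$
For $k^*=k_1$ this holds because $\varepsilon_{k_1}=1$. Otherwise, the pool contains $R$ independent samples, each having minimum at most $L(P)+\varepsilon_{k^*}$ with probability at least $0.9$, and $10^{-R}\le1/m$. Consequently
$$
W_{k_0}-L(P)\le\tfrac1m+\varepsilon_{k_0}+\sum_{k_0\le k<k^*}(g_k+\varepsilon_{k+1}).
$$
Apply (3) to each term of the sum. ∎

## B Meta-learning without a gap

*Proof of Theorem 3.1.* The claim is trivial for $s>m$. Otherwise round $s$ up to a power of two and consider that copy.

**Parameters.** For $k\ge10J$ we have $M_{k+1}/M_k=1+\frac J{k+2}\le1.1$. Hence $q_{k+1}\le0.55\,q_k$ and $\varepsilon_{k+1}\le1.5\,\varepsilon_k$. So the law of $\kappa$ is well defined, and
$$
\sum_{k\ge k_0}q_k\varepsilon_{k+1}\le9\varepsilon_{k_0},\qquad\mathbb E\varepsilon_\kappa\le10\varepsilon_{k_0}.\tag{4}
$$
Since $q_{10J}\le2\cdot40^Js$, we have $k_0=O(J+\log s)$, and thus $M_{k_0}\le2^{O(J)}(1+\frac{\log s}J)^J$. Minimality of $k_0$ gives $2^{k_0}\le2^{10J}+2\cdot20^JsM_{k_0}$. Also $R\Lambda=O(H\log^2(dm))$. Together these give
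$$
m\varepsilon_{k_0}\le H^{O(1)}\Big(1+\frac{\log s}J\Big)^J\sqrt{sm}\,\log(dm).\tag{5}
$$
If $k_1=k_0$, the left side is $m$ and we are done. Assume $k_1>k_0$.

**Learning the prior.** The number of tests of this copy is
$$
n_{\rm test}\le(15d^2)^J\sum_{k\le\log_2m}M_k\le4m(30d^2)^J.
$$
Also $\log|\mathcal P|\le5^J\log(3d^2)$. On task $t$, the total score of $P$ increases by an amount in $[0,1]$ with conditional mean $\pi\Psi_t(P)$, where $1/\pi=2\sqrt m\,(R+1)\,n_{\rm test}$.

Let $S$ be the best set of at most $s$ solutions in hindsight, each represented by a selection. Since $\Psi_t\ge0$, inequality (1) gives
$$
\sum_t\Big(W_{t,k_0}-\min_SL_t\Big)\le T\big(\tfrac1m+\varepsilon_{k_0}\big)+2\cdot4^Js\max_{P\in\mathcal P}\sum_t\Psi_t(P).
$$
By Lemma A.2, (2), and (4), the last term has expectation at most
$$
\mathbb E\sum_t\sum_{k=k_0}^{k_1-1}q_k(W_{t,k}-W_{t,k+1})+36T\varepsilon_{k_0}+\frac{8\cdot4^Js\log|\mathcal P|}\pi .
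$$
The inner sum equals $W_{t,k_0}-\mathbb E_\kappa W_{t,\kappa}$. Cancelling $W_{t,k_0}$ and using $s\le2m$ yields
$$
\mathbb E\sum_t\Big(\mathbb E_\kappa W_{t,\kappa}-\min_SL_t\Big)\le T\big(\tfrac1m+37\varepsilon_{k_0}\big)+d^{O(J)}m^3.\tag{6}
$$

**Playing the pools.** By Lemma A.3, playing $A_k$ has expected regret at most $m\varepsilon_k$ against its best element. By (4), this copy would therefore incur expected average loss at most $\mathbb E_\kappa W_{t,\kappa}+10\varepsilon_{k_0}$ on task $t$.

The expected loss of Exp3 exceeds that of any fixed one of the $R+1$ copies by at most $2\sqrt{T(R+1)\log(R+1)}$, even for adaptively chosen losses [21, Thm. 3.1]. Testing costs at most $\sqrt m$ per task in expectation. Combining these facts with (6),
$$
\mathrm{Reg}_s\le1+\sqrt m+47m\varepsilon_{k_0}+O\Big(\frac{m\log m}{\sqrt T}\Big)+\frac{d^{O(J)}m^4}T.
$$
Now apply (5). ∎

## C Meta-learning with a gap

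*Proof of Theorem 3.2.* Let $K=\lfloor\frac\Delta{32}\sqrt{m/\Lambda}\rfloor$. The bound is trivial if $K=0$, so assume $K\ge1$. Set $K_u=K$ for $u\ne u_0$, and $K_{u_0}=K_0=\lceil6r\log m\rceil$.

**The algorithm.** Each node $u$ keeps two distributions, both initially uniform: $p_u$ on the rules out of $u$, and $\mu_u$ on all rules. In each task, independently for each $u$, draw a set $E_u$ of $K$ samples from $p_u$ and a set $G_u$ of $K_u$ samples from $\mu_u$. For a rule $f:u\to(v_1,\dots,v_a)$ with unit vector $\mathbf 1_f$, define
$$
Y_f=\mathbf 1_f+\sum_{i=1}^a\{x\in\mathcal X_{v_i}:\operatorname{supp}x\subset G_{v_i}\},\qquad Y_u=\bigcup_{f\in E_u}Y_f.
$$
We probe subsets of $\mathcal X_u$ after adding a fixed completion. A minimum over the empty set is $\infty$. There are at most $2d^2$ tests, of two kinds:

- *Rule test $f$*, for $f$ out of $u$. Probe $Y_f\cup Y_u$, and pass if $\min_{Y_f}\hat L+\Delta/2<\min_{Y_u}\hat L$.
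- *Support test $(u,f)$*. Probe $Y_u$, and let $\hat x_u$ minimize $\hat L$ on it, with $\hat x_u=0$ if $Y_u$ is empty. Pass if $f\in\operatorname{supp}\hat x_u\setminus G_u$.

A pass multiplies $p_u(f)$ or $\mu_u(f)$, respectively, by $e$, after which we renormalize. Each test is run with probability $\pi=1/(2d^2\sqrt m)$. With the remaining probability we play the solutions supported in $G_{u_0}$, or arbitrarily if there are none.

Every probed set spans at most $(K+1)(2K+1)+1\le7K^2$ dimensions. An accurate probe therefore has error below $\Delta/4$.

**Pass probabilities.** Let $\alpha_t(f)$ and $\beta_t(u,f)$ be the probabilities that the two tests would pass on task $t$. By exchangeability of $f\sim p_u$ with the samples in $E_u$,
$$
\sum_fp_u(f)\alpha_t(f)\le\frac1{K+1}+\frac1{m^2}\le\frac2K.
$$
By acyclicity, $\hat x_u$ is independent of $G_u$. Hence
$$
\sum_f\mu_u(f)\beta_t(u,f)=\mathbb E\sum_{f\in\operatorname{supp}\hat x_u}\mu_u(f)(1-\mu_u(f))^{K_u}\le\frac H{K_u}.\tag{7}
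$$

**Finding the optimum in a test.** Fix a derivation of $\mathring x_t$. For a node $u$ in it, let $\mathring x_u$ be the vector of the sub-derivation at $u$. By substitution, $\mathring x_u$ minimizes $L_t$ over $\mathcal X_u$ with gap $\Delta$. For nodes $u$ and rules $f$ of this derivation, consider the following events:

- $f$ leaves $u$ and $\mathring x_u\in Y_f\setminus Y_u$.
- $u\ne u_0$, $\mathring x_u\in Y_u$, and $f\in\operatorname{supp}\mathring x_u\setminus G_u$.

On either event, the corresponding test passes if its probe is accurate. Their probabilities are thus at most $2\alpha_t(f)$ and $2\beta_t(u,f)$. If none occurs, induction up the derivation gives $\mathring x_t\in Y_{u_0}$.

Over all tasks, these events involve at most $r$ rules and $r^2$ pairs. Let $\phi_t=\Pr(\hat x_{u_0}\ne\mathring x_t)$. We apply Lemma A.2 to every $p_u$ and every non-root $\mu_u$.

The tests involved may depend on the run, so we use the lemma uniformly over nodes. By its proof, with $c=1-1/e$ and with $\omega=\pi H/K$ bounding every $\langle w_t,\bar g_t\rangle$ (recall $H\ge2$), we have
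$$
c\sum_t\bar g_t(a)\le X_a+X'_u+\log d+(e-1)\omega T.
$$
Here $X'_u$ is the logarithm of the factor by which the total weight of the distribution containing $a$ has grown, minus $(e-1)\omega T$. Both $e^{X_a}$ and $e^{X'_u}$ have expectation at most $1$. So the maxima of $X_a$ and $X'_u$ over all tests have expectation $O(\log d)$. It follows that
$$
\frac1T\mathbb E\sum_t\phi_t=O\Big(\frac{r^2H}K+\frac{r^2\log d}{\pi T}\Big).\tag{8}
$$

**Playing a small set.** Write $\mu=\mu_{u_0}$ and
$$
\psi_t=(1-\phi_t)\sum_{f\in\operatorname{supp}\mathring x_t}(1-\mu(f))^{K_0}.
$$
Then $\psi_t\le\sum_{f\in\operatorname{supp}\mathring x_t}\beta_t(u_0,f)$ and $\Pr(\operatorname{supp}\mathring x_t\not\subset G_{u_0})\le\phi_t+\psi_t$.

Split (7) according to whether $\hat x_{u_0}=\mathring x_t$, and then according to whether $\mu(f)\le\log(m)/K_0$. This gives
$$
\sum_f\mu(f)\beta_t(u_0,f)\le\frac{H\phi_t}{K_0}+\frac{\psi_t\log m}{K_0}+\frac1m.
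$$
Apply Lemma A.2 to $\mu$ and sum over the at most $r$ rules used by the optima. As $er\log m\le K_0/2$, the $\psi_t$ term can be absorbed:
$$
\frac1T\mathbb E\sum_t\psi_t\le\frac{2H}T\,\mathbb E\sum_t\phi_t+\frac{2er}m+\frac{8r\log d}{\pi T}.
$$
The task-averaged regret is at most $\sqrt m+2\sqrt{3K_0m\Lambda}+\frac mT\mathbb E\sum_t(\phi_t+\psi_t)$. Substituting (8) finishes the proof. ∎

## D The lower bound

Set $K=n^h$, $D=n^{12h}$, and $N=n^{30h}$. Note that $mH\le K$.

### D.1 The program and its costs

There are layers $V_0,\dots,V_h$, each containing $N$ *main nodes*. The rules are as follows.

- The root has a rule to each node of $V_h$.
- Each $u\in V_j$ with $j\ge1$ has, for every $i\in[n]$, a rule to the two *slots* $(u,i,0)$ and $(u,i,1)$.
- Each slot has $D$ *quadruple rules*, each leading to four nodes of $V_{j-1}$ through two private helper nodes. The $4D$ nodes listed by one slot are distinct.
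- Each node of $V_0$ has a single *terminal rule*, with no successors.

Every solution has $1+(8^h-1)+8^h=H$ rules and fewer than $H$ main nodes. The number of rules is at most $2N+7hnDN\le n^{43h}$.

**Lemma D.1.** *The quadruples can be chosen so that any $f\le K$ quadruple rules of one layer cover at least $f$ nodes exactly once.*

*Proof.* Choose each slot's list independently and uniformly without replacement. Reveal the $4f$ entries of $f$ given rules in order. Each repeats an earlier entry with conditional probability at most $8K/N$. So the probability that some set of $f\le K$ rules has more than $3f/2$ repeats is at most
$$
\sum_{f\ge1}\big(2nDN\cdot16\,(8K/N)^{3/2}\big)^f\le\sum_{f\ge1}\big(725\,n^{1-3h/2}\big)^f<1.
$$
With at most $3f/2$ repeats, at least $5f/2$ nodes are covered, and at most $3f/2$ of them are covered more than once. ∎

In a task, each main node $u$ has a **label** $(i_u,\sigma_u)\in[n]\times\mathbb F_2$ and *masks* $\tau_{u,1},\dots,\tau_{u,n}\in\mathbb F_2$. We call $i_u$ its *pointer*. The bit of a slot is
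$$
\mathrm{bit}(u,i,a)=\begin{cases}\sigma_u&\text{if }i=i_u,\\ \tau_{u,i}+a&\text{otherwise.}\end{cases}
$$
A quadruple rule from this slot to $v_1,\dots,v_4$ has **cost** $\mathrm{bit}(u,i,a)+\sigma_{v_1}+\dots+\sigma_{v_4}$, computed in $\mathbb F_2$. The terminal rule at $u$ has cost $\sigma_u$. All other rules have cost $0$. In every round, the loss of a rule is its cost, read as $0$ or $1$, divided by $H$.

The two slots for an index $i\ne i_u$ have different bits. By induction over layers, *a solution has cost zero exactly when all its main nodes have $\sigma_u=0$ and all those above $V_0$ use the index $i_u$.*

### D.2 Searching within a task is hard

In a **null task**, all labels and masks are independent and uniform.

**Lemma D.2.** *Suppose an algorithm adaptively queries the costs of at most $mH$ rules in a null task. The queried rules contain a zero-cost solution with probability at most $mH(2/n)^h\le\frac14$.*

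*Proof.* We may take the algorithm to be deterministic. For a set $Q$ of queried rules, define the following from the bottom up:

- $S_0$ is the set of nodes whose terminal rule is in $Q$.
- $C_j$ is the largest set of quadruple rules in $Q$, leaving slots of layer $j$, such that every node they cover exactly once lies in $S_{j-1}$. It exists because this property is closed under unions.
- The pair $(u,i)$ is *guessed* if a rule of $C_j$ leaves a slot $(u,i,\cdot)$.
- $S_j$ is the set of $u\in V_j$ for which $(u,i_u)$ is guessed.

All these sets grow with $Q$. By Lemma D.1, layer $j$ has at most $|C_j|\le|S_{j-1}|$ guesses. If $Q$ contains a zero-cost solution, then by induction each of its main nodes lies in some $S_j$, so $S_h\ne\emptyset$.

*Step 1: given the pointers, the law of the costs on a fixed $Q$ depends only on which guesses are correct.* Process $j=1,\dots,h$ in order. While some remaining rule of layer $j$ has a successor $v\notin S_{j-1}$ that no other remaining rule of that layer covers, delete it. This leaves exactly $C_j$.

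When a rule is deleted, $\sigma_v$ occurs once in its cost and in no other remaining cost. Within layer $j$ this holds by the choice of $v$. Below, it holds because only $C_{j-1}$ remains and $v\notin S_{j-1}$; for $j=1$, the terminal rule of $v$ was not queried. The deleted costs are therefore uniform, mutually independent, and independent of those that survive.

The surviving nontrivial costs are those of the terminal rules and the sets $C_j$. They are affine functions of the uniform bits $\sigma,\tau$, and these functions are determined by which guesses are correct.

*Step 2: simulation.* After each query, update the sets from the bottom up, asking "is $i_u=i$?" for each new guess. By Step 1, the replies determine the law of the next cost given the earlier costs and all pointers. So the entire run can be simulated by a randomized procedure that accesses the pointers only through these guesses.

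*Step 3: counting correct guesses.* Fix $u$, and condition on the other pointers and the simulator's randomness. Suppose it would make $a\le n$ distinct guesses at $u$ if all were answered negatively. One of its guesses is then correct with probability $a/n$. Its expected number of guesses at $u$ is at least
$$
\tfrac1n\big(1+\dots+a+(n-a)a\big)\ge a/2.
$$
Summing over $u\in V_j$ gives $\mathbb E|S_j|\le\frac2n\mathbb E|S_{j-1}|$. Hence $\mathbb E|S_h|\le mH(2/n)^h$. This is at most $\frac14$ because $m\le n^{h/2}$, $H\le n$, $2^h\le n/4$, and $h\ge4$. ∎

### D.3 Hiding the optima across tasks

*Proof of Theorem 4.1.* We first prove a bound of $m/(2H)$ with ties allowed. For this we even reveal the cost of every rule in each solution played, so the learner makes at most $mH$ queries per task. We fix its internal randomness and average over it at the end.

**Planting.** Draw $s=n^{3k}$ independent solutions by choosing rules uniformly from the top down. Each involves at most $H$ choices of a top node or a quadruple. Given the earlier choices, such a choice meets any given set $U$ of main nodes with probability at most $|U|/D$.

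Condition on all occurrences of main nodes in the $s$ solutions being distinct. This event has probability at least $1-(sH)^2/D\ge\frac12$.

Identify $[n]\times\mathbb F_2$ with the field $\mathbb F_{2n}$. In each planted solution, assign distinct field elements $\alpha_u$ to the main nodes. The *target* of $u$ is the label $(i,0)$, where $i$ is the index that the solution uses at $u$, with $i=1$ on $V_0$.

Independently for each task and each planted solution, draw a uniform polynomial $\varphi$ of degree less than $k$. Give each of that solution's main nodes its target plus $\varphi(\alpha_u)$ as its label. All other labels and all masks are independent and uniform. Any $k$ labels of a planted solution are then independent and uniform as well.

A planted solution has cost zero whenever $\varphi=0$. Let $\mathcal E$ be the event that every task has a zero-cost planted solution. Then
$$
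\Pr(\mathcal E^c)\le T\exp\big(-s(2n)^{-k}\big)\le n^{hk}\exp(-kn^2/2)\le\tfrac18.
$$

**Indistinguishability.** The cost of a rule depends on the labels and masks of at most five main nodes, which we say the query *touches*. Call a transcript of all $T$ tasks *revealing* if some task touches more than $k$ nodes of one planted solution.

Given the planted solutions, a non-revealing transcript has the same probability under planted tasks as under independent null tasks. The total variation distance between the two transcript laws is thus at most the null probability of a revealing transcript.

Under the null, the at most $5K$ nodes touched in a task are independent of the planted solutions. To contain more than $k$ of them, a solution must meet them in at least $k/4$ of its choices. Accounting for the conditioning, the distance is at most
$$
2sT\,(5KH/D)^{k/4}\le2\,n^{3k+hk-5hk/2}\le\tfrac18.
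$$

**Regret.** Let $F$ be the fraction of tasks in which the learner never plays a zero-cost solution. By Lemma D.2, $\mathbb EF\ge\frac34$ under the null. Under planting, therefore,
$$
\mathbb E[F\,\mathbf 1_{\mathcal E}]\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12.
$$
So some fixed task sequence in $\mathcal E$ has $\mathbb EF\ge\frac12$ over the learner's randomness. On it, the expected task-averaged regret is at least $m/(2H)$.

**Making the optima unique.** Given a learner with bandit feedback, apply the preceding argument to the learner that feeds it one quarter of each observed loss plus an independent $\xi_{t,i}\sim\mathrm{Unif}[0,\frac12]$. On the resulting sequence, choose a zero-cost planted solution $\mathring x_t$ for each task. For $\eta\in[0,1]$, define
$$
\ell'_{t,i}(f)=\frac{\mathrm{cost}_t(f)+\eta\,\mathbf 1\{f\notin\operatorname{supp}\mathring x_t\}}{4H}+\xi_{t,i}\,\mathbf 1\{f\text{ leaves the root}\}.
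$$
Every solution has loss in $[0,1]$. At $\eta=0$, the original learner has expected task-averaged regret at least $m/(8H)$.

For $\eta>0$, the solution $\mathring x_t$ is the unique optimum, since it is the only solution supported on its rules. Each observation shifts by at most $\eta/4$, so the transcript law changes by at most $\eta mT/2$ in total variation. For small enough $\eta$, the expected regret is still at least $m/(9H)$. Fix a realization of the $\xi_{t,i}$ attaining this bound. ∎

In the MDP reading of Section 4, let each action incur its rule's cost. Any policy for an episode is a mixture of derivations, and each rule of a derivation is reached with probability at least $8^{-h}$. A trajectory reveals no more than querying the whole derivation. The bound $\mathbb EF\ge\frac12$ thus gives task-averaged regret at least $8^{-h}m/2=m/H$.

### D.4 The number of tasks

*Proof of Corollary 4.1.* Part 1 follows from Theorem 3.1 and $(1+\frac{\log s}J)^J\le s$.

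For part 2, let $h$ be the largest integer with $2\cdot8^h\le H$. Let $n$ be the largest power of two with $n^{43h}\le d$. For a suitable $C'$, we have $n\ge H$ and $d\le n^{86h}$. Take
$$
m=n^{\lfloor h/2\rfloor},\qquad k=\Big\lfloor\frac{\epsilon h}{12C}\Big\rfloor,\qquad s=n^{3k}.
$$
For large $H$, we have $1\le k\le h$ and $\log(dm)\le n^2$, and so
$$
9H\,(sH\log(dm))^C\le n^{\epsilon h/4+3C+2}<m^\epsilon.
$$
Theorem 4.1 therefore rules out the goal for every $T\le n^{hk}$. Finally, $n^{hk}\ge d^{k/86}=d^{\Omega(\log H)}$. ∎
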